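\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\let\sm\smallsetminus
\newcommand\eqdef{\stackrel{\textrm{def}}{=}}
\newcommand\HH{\mathcal H}
\newcommand\FF{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{construction}{Construction}

\title{On Singleton Ratios Forced by Three-Element Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Let $f$ be a polymatroid on $n$ elements, and let $a$ be an element with
$f(a)=1$. Suppose that $a$ is determined by each triple of a given family,
and is independent of every set that contains none of these triples. How
large can such conditions force the other singletons to be? The best
earlier lower bound, due to Beimel, is $\Omega(n^{1/2})$; it adapts the
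construction behind Csirmaz's $\Omega(n/\log n)$ bound on singleton ratios.
We construct a family of triples that forces the average singleton value to
be $\Omega(n^{5/8})$. Consequently, every perfect secret sharing scheme for
an explicit $3$-uniform hypergraph on $n$ vertices has total share size
$\Omega(n^{13/8})$ times the size of the secret, improving $\Omega(n^{3/2})$.
We also show that for triples the earlier method, which estimates the mutual
information across a single cut, cannot pass the order $n^{1/2}$.
\end{abstract}

\section{Introduction}

The marginal values of one element can dictate how large a submodular
function must be at the others. Csirmaz \cite{singleton} used this phenomenon
to study $\lambda_n$, the largest ratio $f(b)/f(a)$ in an $n$-element
polymatroid that has no non-zero summand vanishing at $a$. His lower bound
$\Omega(n/\log n)$ comes from listing some sets that must determine $a$, and
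others that must be independent of $a$. Conditions of this kind constrain
\emph{every} polymatroid that satisfies them, Shannon entropy included. This
is why the same construction bounds the size of shares in secret sharing
\cite{sslarge}.

When the determining sets may have any size, the order of the ratio that can
be forced is known. It is $O(n)$ by \cite{sslarge}, and Williamson
\cite{williamson} recently reached $\Omega(n)$. Less is known when these
sets are small. Beimel \cite{beimel} adapted Csirmaz's construction to
determining sets of size $k$, where $3\le k\le\log n$, and proved that the
sum of the singleton values can be forced up to $\Omega(n^{2-1/(k-1)}/k)$
times $f(a)$. For triples this means a sum of order $n^{3/2}$ and a ratio of
order $n^{1/2}$. To our knowledge these bounds have not been improved.

We raise the two exponents to $13/8$ and $5/8$. The result concerns ratios
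forced by triples; it is not a new estimate for the unrestricted quantity
$\lambda_n$. It bears on two topics.
\begin{enumerate}
\item \emph{Secret Sharing.}
There is an explicit $3$-uniform hypergraph on $n$ vertices for which every
perfect secret sharing scheme has total share size $\Omega(n^{13/8})$ times
the size of the secret. The scheme need not be linear, and the secret may
have any length.

\item \emph{The Reach of the Method.}
The proof in \cite{singleton} finds a small set that shares much information
with the rest of the ground set. We show that for triples no choice of
conditions, and no choice of the set, takes this argument beyond
$O(n^{1/2})$. Our proof uses only Shannon inequalities too, but it combines
many cuts.
\end{enumerate}

The building block is Csirmaz's, in the form used by Beimel: many pairs are
taken from a small set, and each pair gets its own third element. We amplify
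it twice. First, each pair gets $d$ alternative third elements. This gains a
factor $d$ unless the alternatives depend strongly on each other, and we
limit their dependence by making them concurrent lines of a planar
arrangement. Second, we place copies of the block at the incidences of
another arrangement, which gains a further factor $d$. The difficulty is that
the second step conditions on sets that change from copy to copy, and the
first step has to survive this. Both arrangements are versions of Elekes'
grid \cite{elekes}. The estimate for the alternatives follows the treatment
of stars in graph secret sharing \cite{blundo,vandijk}. Ordered point--line
incidences were exploited, for another purpose, by Pach and Tardos
\cite{pach}.

Section \ref{sec:background} fixes the notation. Section \ref{sec:main}
states and proves the two theorems, and Section \ref{sec:conclusion} discusses
what remains open.

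\section{Background}\label{sec:background}

We write $[m]$ for $\{1,\dots,m\}$, denote unions by juxtaposition, and
identify an element with its singleton. A \emph{polymatroid} on a finite set
is a monotone submodular function $g$ on its subsets with $g(\emptyset)=0$.
For arbitrary subsets $A$, $B$, $C$ put
\begin{align*}
  g(A\mid C) &\eqdef g(AC)-g(C),\\
  g(A,B\mid C) &\eqdef g(A\mid C)-g(A\mid BC),
\end{align*}
and omit $C$ when it is empty. The first quantity is non-negative, increasing
in $A$, and decreasing in $C$. The second is non-negative, symmetric in $A$
and $B$, and obeys the \emph{chain rule}
$$
  g(A,BB'\mid C)=g(A,B\mid C)+g(A,B'\mid BC).
$$
In particular, it is increasing in both $A$ and $B$. The dependence among the
elements of a set $S$ is measured by the \emph{total correlation}
$$
  \Delta(S\mid C)\eqdef\sum_{x\in S}g(x\mid C)-g(S\mid C).
$$
If $S=\{x_1,\dots,x_m\}$, then
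\begin{equation}\label{eq:delta}
  \Delta(S\mid C)=\sum_{t=1}^m g(x_t,\,x_1\dots x_{t-1}\mid C)\ge 0.
\end{equation}
We will repeatedly use the following telescoping estimate.

\begin{lemma}\label{lemma:tele}
If $B_tC_t\subseteq C_{t+1}$ for $1\le t<m$, then
$\sum_{t=1}^m g(A,B_t\mid C_t)\le g(A)$.
\end{lemma}
\begin{proof}
For $t<m$ the $t$-th term is at most $g(A\mid C_t)-g(A\mid C_{t+1})$, and the
last term is at most $g(A\mid C_m)$. The sum is thus at most
$g(A\mid C_1)\le g(A)$.
\end{proof}

A \emph{perfect secret sharing scheme} for a hypergraph consists of a random
secret and one random share for each vertex. The shares on any edge determine
the secret, while the shares on a set containing no edge are independent of
it. The joint entropies of these variables form a polymatroid, and the
entropy of a share is a lower bound on its length. Every hypergraph has such
a scheme \cite{isn}.

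\section{Main Result}\label{sec:main}

Let $N$ have $n$ elements, fix $a\in N$, and put $V=N\sm a$. A \emph{triple
system} $\HH$ is a family of three-element subsets of $V$. A subset of $V$ is
\emph{free} if it contains no member of $\HH$.

\begin{definition}
The polymatroid $f$ on $N$ \emph{realizes} $\HH$ if $f(a)>0$,
$f(a\mid T)=0$ for every $T\in\HH$, and $f(a\mid A)=f(a)$ for every free set
$A$.
\end{definition}

In the notation of \cite{singleton}, the triples make up the family
$\mathcal L$ and the free sets make up $\mathcal U$. The entropy function of a
perfect secret sharing scheme for $\HH$ is a realization, with $a$ standing
for the secret.

\begin{definition}
The largest \emph{ratio forced by triples} is
$$
  \mu_n\eqdef\max_{\HH}~\inf_{f\text{ realizes }\HH}~\max_{b\in V}~f(b)/f(a).
$$
\end{definition}

Subtracting a summand that vanishes at $a$ does not change the values
$f(a\mid A)$, so $\mu_n\le\lambda_n$; see \cite{singleton}.

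\begin{theorem}\label{thm:main}
For every integer $d\ge2$ there is an explicit triple system on a set $V$ of
$9d^8$ elements such that each of its realizations satisfies
$$
   \sum_{b\in V}f(b)\ge\tfrac12\,d^{13}f(a).
$$
Consequently, $\mu_n\ge\big(\frac1{18}-o(1)\big)(n/9)^{5/8}$.
\end{theorem}

The second statement follows from the first. Take the largest $d$ with
$9d^8\le n-1$, and let the surplus elements belong to no triple. Then some
singleton has value at least $d^5f(a)/18$. The bound on secret sharing
announced in the Introduction follows in the same way.

The proof in \cite{singleton} has the shape
$\sum_{b\in U}f(b)\ge f(U,V\sm U)\ge t\,f(a)$ for a fixed set $U$, and
concludes that the ratio is at least $t/|U|$. Our second theorem shows that
Theorem \ref{thm:main} has no proof of this shape.

\begin{theorem}\label{thm:cut}
For every triple system and every non-empty $U\subseteq V$ there is a
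realization with $f(a)=1$ and
$f(U,V\sm U)\le\big(2+\sqrt{n/2}\,\big)\,|U|$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with two lemmas. Let $f$ realize a triple system $\HH$, scaled so
that $f(a)=1$, and define a polymatroid on $V$ by $g(A)=f(A\mid a)$. Since
$g(A)=f(A)+f(a\mid A)-1$, we have
\begin{equation}\label{eq:g}
  g(A)=\begin{cases} f(A) &\text{if $A$ is free,}\\
                     f(A)-1 &\text{otherwise.}\end{cases}
\end{equation}
Total correlations always refer to $g$. The first lemma treats a pair with
several third elements.

\begin{lemma}\label{lemma:star}
Let $S,C,W\subseteq V$ and $y,z\in W$. Suppose that $Cyz$ is free, and that
for every $x\in S$ the set $Cxz$ is free and $xyz\in\HH$. Then
$$
   |S|\le\Delta(S\mid C)+g(S,W\mid C).
$$
\end{lemma}
\begin{proof}
Fix $x\in S$. Among $Cz$, $Cxz$, $Cyz$ and $Cxyz$ exactly the last one is not
free, so (\ref{eq:g}) gives $g(x,y\mid Cz)=f(x,y\mid Cz)+1\ge1$. By the chain
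rule, $g(x,W\mid C)\ge1$. Summing over $x$ and using subadditivity,
\begin{align*}
  |S| &\le\sum_{x\in S}g(x\mid C)-\sum_{x\in S}g(x\mid CW)\\
      &\le\sum_{x\in S}g(x\mid C)-g(S\mid CW)
       =\Delta(S\mid C)+g(S,W\mid C).\qedhere
\end{align*}
\end{proof}

The second lemma bounds many total correlations at once, and holds for any
polymatroid $g$. Identify the elements of a set $X\subseteq V$ with distinct
lines of the real plane whose slopes belong to $[d]$. The line $x$ has slope
$s(x)$, and height $x(\xi)$ at the abscissa $\xi$. For a point $P=(\xi,\eta)$
let
$$
  S(P)=\{x\in X:x(\xi)=\eta\},\qquad B(P)=\{x\in X:x(\xi)<\eta\}.
$$

\begin{lemma}\label{lemma:sweep}
Split $[q]$ into consecutive intervals $J_1,\dots,J_m$, and let
$Z^1,\dots,Z^m$ be subsets of $V$. Suppose that a set
$K(\xi,\eta)\subseteq Z^j$ is given for all $\xi\in J_j$ and
$\eta\in\mathbb R$, and that $K(\xi,\eta)\subseteq K(\xi',\eta')$ whenever
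$\xi\le\xi'$ lie in the same interval and $\eta\le\eta'$. Then
$$
  \sum_{P\in[q]\times\mathbb R}\Delta\big(S(P)\mid B(P)K(P)\big)
  \le d\,\Big(g(X)+\sum_{j=1}^m g(Z^j)\Big).
$$
\end{lemma}
\begin{proof}
Only crossing points of $X$ contribute, so the sum is finite. Extend $K$ to
real $\xi$ with $1\le\xi\le q$ by $K(\xi,\eta)=K(\lfloor\xi\rfloor,\eta)$. We
sweep the plane by a vertical line. Call a real number $1\le\tau\le q$ a
\emph{stop} if it is an integer or the abscissa of a crossing point. Let
$L^-_\tau(x)$ and $L^+_\tau(x)$ be the sets of lines that run below $x$
immediately to the left and to the right of $\tau$, respectively. Define
$$
  \Phi^\pm(\tau)=\sum_{x\in X}s(x)\;
     g\big(x\mid L^\pm_\tau(x)\,K(\tau,x(\tau))\big).
$$
Without the sets $K$, this is a linear functional evaluated at a greedy vertex
of the base polytope of $g$ restricted to $X$, see \cite{edmonds}. For either
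sign, the sets $L^\pm_\tau(x)$ are the initial segments of a linear order on
$X$. Hence $0\le\Phi^\pm(\tau)\le d\,g(X)$.

Consider first what happens at a stop $\tau$. Let $P$ be a point with abscissa
$\tau$, and write $S=S(P)$ and $C=B(P)K(P)$. Let $S_{>k}$ and $S_{\le k}$
consist of the lines of $S$ with slope greater than $k$ and at most $k$,
respectively. The lines of $S$ have different slopes. The steeper ones are
lower to the left of $P$, and higher to the right of it. Writing $s(x)$ as the
number of integers $k$ with $0\le k<s(x)$, we see that the lines of $S$
contribute
$$
  \sum_{k=0}^{d-1}g(S_{>k}\mid C)\quad\text{to }\Phi^-(\tau),\qquad
  \sum_{k=0}^{d-1}g(S_{>k}\mid S_{\le k}C)\quad\text{to }\Phi^+(\tau).
$$
The difference is $\sum_k g(S_{>k},S_{\le k}\mid C)$. For $x\in S$, the term
with $k=s(x)-1$ is at least $g(x,S_{\le s(x)-1}\mid C)$, so by
(\ref{eq:delta}) the difference is at least $\Delta(S\mid C)$. Therefore
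\begin{equation}\label{eq:stop}
  \Phi^-(\tau)-\Phi^+(\tau)\ge
  \sum_{P\in\{\tau\}\times\mathbb R}\Delta\big(S(P)\mid B(P)K(P)\big)\ge0.
\end{equation}

Next let $\tau<\tau'$ be consecutive stops. Then $L^+_\tau(x)=L^-_{\tau'}(x)$;
denote this set by $L(x)$. Suppose that $\lfloor\tau\rfloor$ and
$\lfloor\tau'\rfloor$ lie in the same interval. As slopes are positive,
$K(\tau,x(\tau))\subseteq K(\tau',x(\tau'))$ for every $x$, and so
$\Phi^-(\tau')\le\Phi^+(\tau)$. Otherwise $\lfloor\tau\rfloor\in J_j$ and
$\lfloor\tau'\rfloor\in J_{j+1}$, which happens once for each $j<m$. In this
case Lemma \ref{lemma:tele} gives
$$
  \Phi^-(\tau')-\Phi^+(\tau)\le
  \sum_{x\in X}s(x)\big(g(x\mid L(x))-g(x\mid L(x)Z^j)\big)
  \le d\,g(Z^j).
$$
It follows that the left hand sides of (\ref{eq:stop}), taken over all stops,
add up to at most $\Phi^-(1)-\Phi^+(q)+d\sum_jg(Z^j)$. This proves the lemma.
\end{proof}

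\begin{construction}
The set $V$ is the disjoint union of $X$, $Y$ and $Z$, and every triple takes
one element from each. We use two separate planes.

\begin{itemize}
\item In the \emph{fine plane}, $X$ is the set of lines $x(\xi)=c+s\xi$ with
$s\in[d]$ and with integer $c$, $-d^7<c\le5d^7$. Every point of
$[d^6]\times[5d^7]$ lies on exactly $d$ of these lines.

\item In the \emph{coarse plane}, the \emph{coarse points} are the pairs
$p=(u,v)\in[d]\times[d^2]$. The \emph{coarse lines} are the lines
$\ell(u)=c+wu$ with $w\in[d]$ and with integer $c$, $-d^2<c\le d^2$. Every
coarse point lies on exactly one coarse line of each slope.

\item For each coarse point $p$ and each $i\in[d^2]$ take a block $Y^i_p$ of
$d^3$ new elements. For each coarse line $\ell$ and each $j\in[d^2]$ take a
block $Z^j_\ell$ of $d^3$ new elements. The unions of these blocks are $Y$ and
$Z$, respectively. Put $Z^j=\bigcup_\ell Z^j_\ell$.
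\end{itemize}
Thus $|X|=6d^8$, $|Y|=d^8$ and $|Z|=2d^8$.

A \emph{cell} is a tuple $e=(i,j,u,v,w)$ with $i,j,v\in[d^2]$ and $u,w\in[d]$.
There are $d^8$ cells. The blocks of $e$ are $Y_e=Y^i_{(u,v)}$ and
$Z_e=Z^j_\ell$, where $\ell$ is the coarse line of slope $w$ through $(u,v)$.
These two blocks determine the cell. In the fine plane $e$ occupies the
vertical run of $d^6$ integer points
$$
  \Pi_e=\{(\xi_e,h_e+t):t\in[d^6]\},
$$
where
$$
  \xi_e=(j-1)d^4+(v-1)d^2+i,\qquad h_e=2(u+w)d^6.
$$
Note that $\Pi_e\subseteq[d^6]\times[5d^7]$. Fix a bijection
$(y,z)\mapsto P(y,z)$ from $Y_e\times Z_e$ to $\Pi_e$, say the lexicographic
one. The triple system is
$$
  \HH=\{\,xyz:~ (y,z)\in Y_e\times Z_e\text{ for some cell }e,
        \text{ and }x\in S(P(y,z))\,\}.
$$
\end{construction}

Let $f$ realize this system, and let $g$ be as above. To the cell
$e=(i,j,u,v,w)$ we attach four sets:
\begin{align*}
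  A_e&=\{x\in X: x(\xi_e)\le h_e\},\\
  X_e&=\{x\in X: h_e<x(\xi_e)\le h_e+d^6\},\\
  K_e&=\textstyle\bigcup\,\{Z^j_\ell:\ell\text{ has slope less than }w,
        \text{ and }\ell(u)<v\},\\
  R_e&=\textstyle\bigcup\,\{Z^j_\ell:\ell\text{ has slope less than }w,
        \text{ and }\ell(u)=v\},
\end{align*}
and two numbers:
$$
  \Theta_e=\sum_{P\in\Pi_e}\Delta\big(S(P)\mid B(P)K_e\big),\qquad
  I_e=g(X_e,Y_eZ_e\mid A_eK_e).
$$
Write $\sigma(A)=\sum_{b\in A}f(b)$, so that $g(A)\le\sigma(A)$. We claim that
\begin{itemize}
\item[(a)] $\Theta_e+I_e\ge d^7$ for every cell $e$;
\item[(b)] $\sum_e I_e\le d^2\big(2\sigma(Y)+\sigma(Z)\big)$;
\item[(c)] $\sum_e\Theta_e\le d^2\big(\sigma(X)+\sigma(Z)\big)$.
\end{itemize}
Summing (a) over the $d^8$ cells and applying (b) and (c) yields
$d^{15}\le2d^2\sigma(V)$, which is the assertion of the theorem. We verify the
three properties in turn.

\begin{proof}[Proof of property (a)]
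Let $(y,z)\in Y_e\times Z_e$, $P=P(y,z)$, and $C=B(P)K_e$. We check the
hypotheses of Lemma \ref{lemma:star} for $S=S(P)$ and $W=Y_eZ_e$. For
$x\in S$ we have $xyz\in\HH$, and $Cxz$ is free because it is disjoint from
$Y$.

Suppose that $Cyz$ contains a triple. It must have the form $x'yz'$ with
$x'\in B(P)$ and $z'\in K_ez$. Since $y$ and $z'$ occur in a common triple,
the coarse line of $z'$ passes through $(u,v)$. The coarse lines that
contribute to $K_e$ pass strictly below this point, so $z'=z$. But then
$x'\in S(P)$, contradicting $x'\in B(P)$. Hence $Cyz$ is free, and the lemma
gives
$$
  d\le\Delta\big(S(P)\mid B(P)K_e\big)
      +g\big(S(P),Y_eZ_e\mid B(P)K_e\big).
$$
Add these inequalities for the $d^6$ points of $\Pi_e$. The lines of $X$ have
integer heights at $\xi_e$. Therefore $B(P)=A_e$ at the lowest point, and
moving up by one replaces $B(P)$ with $B(P)S(P)$. The union of the sets $S(P)$
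is $X_e$. By the chain rule, the last terms add up to $I_e$.
\end{proof}

\begin{proof}[Proof of property (b)]
With $C=A_eK_e$, the chain rule gives
\begin{align*}
  I_e&=g(Y_e,X_e\mid C)+g(Z_e,X_e\mid Y_eC)\\
     &\le g(Y_e,X_e\mid C)+g(Z_e,X_eR_eY_e\mid C)
      =\alpha_e+\beta_e+\gamma_e,
\end{align*}
where
\begin{align*}
  \alpha_e&=g(Y_e,X_e\mid A_eK_e),\\
  \beta_e&=g(Z_e,X_eR_e\mid A_eK_e),\\
  \gamma_e&=g(Y_e,Z_e\mid A_eX_eK_eR_e).
\end{align*}
Each of the three terms will telescope. First we observe that for cells
$e=(i,j,u,v,w)$ and $e'=(i',j,u',v',w')$ with the same index $j$,
\begin{equation}\label{eq:nested}
   u+w<u'+w'\quad\text{implies}\quad A_eX_e\subseteq A_{e'}.
\end{equation}
Indeed, $|\xi_{e'}-\xi_e|<d^4$ and slopes are at most $d$, so every
$x\in A_eX_e$ satisfies $x(\xi_{e'})\le h_e+d^6+d^5\le h_{e'}$.

Fix $i$, $j$ and the coarse point $p=(u,v)$, and order the corresponding
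cells by $w$. All of them have $Y_e=Y^i_p$. If $e$ precedes $e'$, then
$K_e\subseteq K_{e'}$ and $R_eZ_e\subseteq R_{e'}$. Together with
(\ref{eq:nested}), this allows two applications of Lemma \ref{lemma:tele}:
$$
  \sum_w\alpha_e\le g(Y^i_p),\qquad\sum_w\gamma_e\le g(Y^i_p).
$$

Now fix $i$, $j$ and a coarse line $\ell$. The cells with these indices and
with $Z_e=Z^j_\ell$ have the same $w$ and distinct $u$; order them by $u$. If
$\ell'$ has smaller slope than $\ell$ and $\ell'(u)\le\ell(u)$, then
$\ell'(u')<\ell(u')$ for every $u'>u$. Thus $K_eR_e\subseteq K_{e'}$ whenever
$e$ precedes $e'$. By (\ref{eq:nested}) and Lemma \ref{lemma:tele},
$$
  \sum_u\beta_e\le g(Z^j_\ell).
$$
Summing these estimates, each block $Y^i_p$ is counted twice for each of the
$d^2$ values of $j$, and each block $Z^j_\ell$ is counted once for each of the
$d^2$ values of $i$. This gives (b).
\end{proof}

\begin{proof}[Proof of property (c)]
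Fix $u\in[d]$. Every $\xi\in[d^6]$ can be written uniquely as
$(j-1)d^4+(v-1)d^2+i$ with $i,j,v\in[d^2]$. Let $J_j$ be the interval of those
$\xi$ that have the given $j$. Denoting the slope of $\ell$ by $w(\ell)$,
define
$$
  K(\xi,\eta)=\textstyle\bigcup\,\big\{Z^j_\ell:~\ell(u)<v
     ~\text{ and }~2\big(u+w(\ell)+1\big)d^6<\eta\,\big\}.
$$
This is a subset of $Z^j$. It grows with $\eta$. It also grows with $\xi$
inside $J_j$, since $v$ is non-decreasing there. Hence Lemma
\ref{lemma:sweep} applies with $q=d^6$ and $m=d^2$.

Let $e=(i,j,u,v,w)$ and $P=(\xi_e,\eta)\in\Pi_e$. Then
$2(u+w)d^6<\eta<2(u+w+1)d^6$, so the second condition in the definition of
$K(P)$ says exactly that $w(\ell)<w$. Consequently $K(P)=K_e$. Moreover, cells
with the same $u$ occupy disjoint sets $\Pi_e$, as the abscissa determines
$i$, $j$ and $v$, and the height determines $w$. Total correlations are
non-negative, so the lemma bounds the sum of $\Theta_e$ over these cells by
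$$
   d\,\Big(g(X)+\sum_jg(Z^j)\Big)\le d\,\big(\sigma(X)+\sigma(Z)\big).
$$
Adding this for the $d$ values of $u$ gives (c).
\end{proof}

This completes the proof of Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cut}]
The realization will be the entropy function of a secret sharing scheme built
from the standard additive one \cite{isn}. To \emph{distribute} a bit $\rho$
according to a family $\FF$ of non-empty sets, do the following independently
for each $F\in\FF$: give the elements of $F$ one bit each, chosen uniformly
subject to their sum being $\rho$ modulo $2$. A set that contains a member of
$\FF$ recovers $\rho$. Any other set receives only uniform bits that are
independent of $\rho$.

Put $U'=V\sm U$. We split the triples that meet both $U$ and $U'$ into groups.
Those with one element in $U$ are grouped by that element. Those with two
elements in $U$ are grouped either by this pair or by their third element,
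whichever gives fewer groups. The number $m$ of groups satisfies
$$
  m\le|U|+\min\big\{|U|^2/2,\;n\big\}\le|U|+|U|\sqrt{n/2}.
$$
The $k$-th group has the form $\{FF':F\in\FF_k,\ F'\in\FF'_k\}$, where $\FF_k$
is a family on $U$ and $\FF'_k$ is a family on $U'$.

Let $r,r_1,\dots,r_m$ be independent uniform bits, and give $r$ to $a$.
Distribute $r$ according to the triples lying inside $U$ or inside $U'$. For
each $k$, distribute $r_k$ according to $\FF_k$, and $r+r_k$ according to
$\FF'_k$. Every triple recovers $r$. A free set recovers at most one of $r_k$
and $r+r_k$ for each $k$, and otherwise sees only independent uniform bits; so
it is independent of $r$. The entropy function $f$, measured in bits, thus
realizes the system with $f(a)=1$.

Given $r,r_1,\dots,r_m$, the bits held by $U$ are independent of those held by
$U'$. Hence $f(U,U')\le m+1\le\big(2+\sqrt{n/2}\,\big)|U|$.
\end{proof}

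\section{Conclusions}\label{sec:conclusion}

We studied how large a singleton ratio can be forced by the conditions of
\cite{singleton} when the determining sets are triples. For the argument that
charges one cut, Theorem \ref{thm:cut} and Beimel's construction show that the
order $n^{1/2}$ is the limit. The polymatroid axioms themselves give more: by
Theorem \ref{thm:main} and the general upper bound of \cite{sslarge},
$$
   \Omega(n^{5/8})\le\mu_n\le O(n).
$$
The additional strength comes from using different cuts in the same estimate.
Lemma \ref{lemma:sweep} cuts the set $X$ between every two consecutive slopes,
and property (b) treats each block of $Y$ and $Z$ separately.

We do not claim that the exponent $5/8$ is optimal, even for the triple system
constructed here. One visible loss is the factor $d$ in Lemma
\ref{lemma:sweep}, which arises because slopes serve as weights. It is paid on
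$g(X)$, and again whenever the sweep discards a conditioning set $Z^j$. An
arrangement that avoids this factor would be a natural route to a better
bound. Whether $\mu_n=n^{1-o(1)}$, or whether triples keep the forced ratio
polynomially below $n$, is left open.

\begin{thebibliography}{10}

\bibitem{beimel}
A.~Beimel, Lower bounds for secret-sharing schemes for $k$-hypergraphs,
in: \emph{Information-Theoretic Cryptography (ITC 2023)}, LIPIcs 267,
Article 16, 2023.

\bibitem{blundo}
C.~Blundo, A.~De Santis, R.~De Simone and U.~Vaccaro, Tight bounds on the
information rate of secret sharing schemes, \emph{Des. Codes Cryptogr.} 11
(1997), 107--122.

\bibitem{sslarge}
L.~Csirmaz, The size of a share must be large, \emph{J. Cryptology} 10 (1997),
223--231.

\bibitem{singleton}
L.~Csirmaz, On the supremum of singleton ratios in submodular functions,
arXiv:2604.23634, 2026.

\bibitem{vandijk}
M.~van Dijk, On the information rate of perfect secret sharing schemes,
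\emph{Des. Codes Cryptogr.} 6 (1995), 143--169.

\bibitem{edmonds}
J.~Edmonds, Submodular functions, matroids, and certain polyhedra, in:
\emph{Combinatorial Structures and Their Applications}, Gordon and Breach,
1970, 69--87.

\bibitem{elekes}
Gy.~Elekes, Sums versus products in number theory, algebra and Erd\H os
geometry, in: \emph{Paul Erd\H os and His Mathematics II}, Bolyai Soc. Math.
Stud. 11, 2002, 241--290.

\bibitem{isn}
M.~Ito, A.~Saito and T.~Nishizeki, Secret sharing scheme realizing general
access structure, in: \emph{Proc. IEEE Globecom}, 1987, 99--102.

\bibitem{pach}
J.~Pach and G.~Tardos, Forbidden paths and cycles in ordered graphs and
matrices, \emph{Israel J. Math.} 155 (2006), 359--380.

\bibitem{williamson}
C.~Williamson, Secret sharing at the Shannon ceiling, arXiv:2608.17047, 2026.

\end{thebibliography}

\end{document}
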